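# Distributed Banach-Picard Iteration Without a Step Size: The Exact Message Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrade, Figueiredo, and Xavier showed that an attractor of an average of maps on $\mathbb R^d$ can be computed over a network by exchanging $d$ numbers per iteration. Their step size must lie below a threshold that depends on all the maps and on the graph. We ask how many numbers are needed if one rule is to work for all maps and all connected graphs. We answer exactly for smooth, time-invariant gossip protocols with arbitrary finite memory and arbitrary local computation. To keep every attractor attracting, $2d$ numbers are necessary and sufficient. To also create no new attractor, the count is $d(d+3)/2$ for gradient maps and $d(d+3)/2+\lfloor d/2\rfloor$ for general maps. In optimization terms, a protocol that keeps the minimizers on every graph, and exchanges fewer numbers than a gradient and a Hessian contain, must make some strict saddle attracting.

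## I. Introduction

The Banach-Picard iteration $x^{k+1}=H(x^k)$ solves the equation $H(x)=x$, and it also selects among the solutions. It converges locally, at a linear rate, to every *attractor*, meaning every fixed point $x^\star$ with

$$\rho\big(\mathbf J_H(x^\star)\big)<1. \tag{1}$$

The selection matters. The fixed points of gradient descent include saddles, and those of the power method include the wrong eigenvectors.

Andrade, Figueiredo, and Xavier [1] considered a map $H$ that is shared among the agents of a network. They built a distributed iteration whose fixed points are in bijection with those of $H$, and proved that the bijection takes an attractor to an attractor once the step size is small enough. Thus every problem has an algorithm that works, but no agent has the data to tell which one. This paper determines the cost of having one algorithm that works for every problem.

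### A. Problem Statement

There are $N\ge1$ agents on a connected undirected graph. Agent $n$ holds a $C^2$ map $H_n:\mathbb R^d\to\mathbb R^d$, and

$$H=\frac1N\sum_{n=1}^N H_n .$$

As in [1], agents communicate by averaging with the Metropolis matrix $W$. Its entry on an edge $\{n,j\}$ is $1/(1+\max\{\deg n,\deg j\})$, and its diagonal makes the rows sum to one. An agent knows its own map, and nothing about the graph or the other maps.

The *width* of a protocol is the number of real numbers that each agent submits for averaging in one iteration. We ask two questions, made precise in Section II.

1. What is the least width of a *preserving* protocol, one that keeps every attractor of $H$ attracting?
2. What is the least width of a *faithful* protocol, a preserving one that has no other attractors?

### B. Contributions

We answer both questions for all $d$.

| Least width | Gradient maps $H_n=I-\nabla f_n$ | General maps |
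|---|---|---|
| Preserving | $2d$ | $2d$ |
| Faithful | $d(d+3)/2$ | $d(d+3)/2+\lfloor d/2\rfloor$ |

The first row removes the step size from the theorem of [1] at the price of a second vector. It also shows that no choice of local step sizes, preconditioners, or local solvers can lower that price by even one number.

Our protocols use the local Jacobians. We prove that this is unavoidable: a protocol that only evaluates the maps is never preserving, whatever its width.

The lower bounds are the main technical contribution. We vary the proportions in which different maps occur in the network while keeping every agent's equilibrium state fixed. Stability must survive this variation, and the characteristic polynomial depends on the proportions with degree at most the width.

### C. Remarks

All convergence guarantees are local, in the same sense as in [1]. A trajectory converges linearly once it enters a neighbourhood of an attractor of the distributed iteration.

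The lower bounds concern smooth, time-invariant rules that see only weighted averages and must work on graphs of every size and degree. Nonsmooth or time-varying adaptation, and methods that use knowledge of the graph, are outside the model.

### D. Related Work

The algorithm of [1] derives from EXTRA [2]. When every local cost is convex, one vector per iteration suffices for network-independent parameters, as in P-EXTRA [3] and NIDS [4]; see also exact diffusion [5]. Recent adaptive methods for convex costs also dispense with smoothness constants [6]. Our first result shows that, for smooth time-invariant rules, giving up convexity of the local costs doubles the width. For nonconvex costs, distributed gradient methods avoid strict saddles under step-size conditions that involve the network [7].

Our algorithms borrow from two further sources. Srivastava and Cortés [8] solve linear equations with summed data in continuous time, using two vectors and transposed local matrices. Their theorem requires a gain above a threshold that depends on the data and the digraph. Algorithm 1 combines a similar doubling with the implicit step of P-EXTRA. Newton-Raphson consensus [9] averages local Taylor models, and its general convergence proof uses a small time-scale parameter. Algorithm 2 takes the exchange of local models from [9] and its correction step from [4], [5]. None of these works shows that its message size is necessary.

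Among structural lower bounds, Sundararajan, Van Scoy, and Lessard [10] show that linear time-invariant first-order methods cannot work with a single state vector per agent. Olshevsky and Tsitsiklis [11] bound the convergence time of smooth averaging rules.

Measuring a mechanism by the dimension of its messages is classical in economics [12]. There, Jordan [13] showed that local stability can require more communication than the verification of an equilibrium. Saari and Simon [14] showed that generally convergent price adjustment requires derivative information. We know of no earlier determination of the widths in the table.

### E. Organization of the Paper

Section II defines protocols and presents two algorithms. Section III states and proves the theorems. Section IV explains informally where the counts come from, and Section V concludes. The appendix states two standard results.

### Notation

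We write $\mathbf J_h$ for the Jacobian of $h$, $\rho$ for spectral radius, $\|\cdot\|$ for the Euclidean operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Orthogonality of matrices refers to the Frobenius inner product.

The class of all $C^2$ maps of $\mathbb R^d$ is $\mathcal M$. The subclass of gradient maps, whose Jacobians lie in the space $\mathrm{Sym}$ of symmetric matrices, is $\mathcal G$. The *slope* of an affine map is its Jacobian. For a matrix subspace $\mathcal L$, the affine maps with slope in $\mathcal L$ form a space $\mathrm{Aff}(\mathcal L)$ of dimension $d+\dim\mathcal L$.

We put $\bar W=(I+W)/2$. This matrix is symmetric, has the simple eigenvalue $1$, and has its other eigenvalues in $(0,1)$. It acts blockwise on stacked vectors. "Disc" means the unit disc of $\mathbb C$.

## II. The Distributed Algorithms

A *protocol of width $m$* on a class of maps consists of an $r\times m$ matrix $P$ of rank $r\geq 0$ and, for each map $h$ in the class, two $C^1$ functions $g_h$ and $\Phi_h$. Their dependence on $h$ is arbitrary.

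Agent $n$ has a state $s_n=(u_n,y_n)\in\mathbb R^\ell\times\mathbb R^r$, where $\ell\ge d$ is unrestricted. The first $d$ coordinates of $u_n$ are its *estimate* $z_n$. In one iteration it sends $\mu_n\in\mathbb R^m$, receives $\nu_n\in\mathbb R^m$, and updates its state:

$$
\begin{aligned}
\mu_n&=g_{H_n}(s_n,\nu_n), & \nu_n&=\sum_j W_{nj}\mu_j,\\
u_n^+&=\Phi_{H_n}(s_n,\nu_n), & y_n^+&=y_n+P(\nu_n-\mu_n).
\end{aligned}\tag{2}
$$

We require *causality*: the $i$th coordinate of $g_h(s,\nu)$ depends on $\nu$ only through its first $i-1$ coordinates. The messages are then uniquely determined, and an iteration may contain several successive rounds of communication.

The sum $\sum_n y_n$ is conserved, and is set to zero by the initialization $y_n=0$. Let $F$ denote the map (2) on the subspace $\sum_n y_n=0$.

For example, the algorithm of [1] is

$$z^+=z+\alpha R(z)+\beta^2y-\eta(I-W)z,\qquad y^+=y-(I-W)z,$$

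where $R(z)$ stacks the vectors $H_n(z_n)-z_n$. It has width $d$, and $F$ is the map called $\tilde F$ in [1], up to a change of coordinates. The canonical form of [10] and gradient tracking also have the form (2).

Consider the following conditions.

- **a)** At each fixed point of $F$, all estimates equal one fixed point $x^\star$ of $H$. We say that the fixed point *lies over* $x^\star$.
- **b)** Over each attractor of $H$ lies at least one fixed point of $F$, and all those over it are attractors of $F$.
- **c)** Each attractor of $F$ lies over an attractor of $H$.

A protocol is *preserving* if a) and b) hold for every connected graph and all maps $H_n$ in the class. It is *faithful* if c) holds as well.

For the first algorithm, let $R_n(z)=H_n(z)-z$ and

$$
G_n(z,v)=\begin{bmatrix}-\mathbf J_{R_n}(z)^Tv\\ R_n(z)\end{bmatrix},\qquad
\Omega_n(z)=\begin{bmatrix}0&-\mathbf J_{R_n}(z)^T\\ \mathbf J_{R_n}(z)&0\end{bmatrix}.
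$$

Since $\Omega_n$ is skew-symmetric, $I-\Omega_n$ is invertible.

> **Algorithm 1** (width $2d$). Agent $n$ stores $u_n=(z_n,v_n)\in\mathbb R^{2d}$ and $y_n\in\mathbb R^{2d}$, with $y_n=0$ initially. It repeats
> $$
> \begin{aligned}
> \hat u_n&=(\hat z_n,\hat v_n)=\textstyle\sum_j\bar W_{nj}u_j,\\
> y_n^+&=y_n+\hat u_n-u_n,\\
> u_n^+&=\hat u_n+\big(I-\Omega_n(\hat z_n)\big)^{-1}\big(G_n(\hat u_n)+y_n^+\big).
> \end{aligned}
> $$

For the second algorithm, fix a matrix subspace $\mathcal L$ with orthogonal projection $\Pi$. Define the injective map

$$\theta(B)=\frac{\eta B}{\sqrt{1+\|B\|_F^2}},$$

where $\eta=1/2$ except in Lemma 7, which uses smaller values. Each message is an affine contraction. Its fixed point is the sender's estimate, and its slope encodes an estimate of $\Pi\mathbf J_H$.

> **Algorithm 2** (width $d+\dim\mathcal L$). Agent $n$ stores $z_n\in\mathbb R^d$ and a map $y_n\in\mathrm{Aff}(\mathcal L)$ with slope $Y_n$, with $y_n=0$ initially. It repeats
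> $$
> \begin{aligned}
> \mu_n(x)&=z_n+\theta\big(\Pi\mathbf J_{H_n}(z_n)+Y_n\big)(x-z_n),\\
> \hat\mu_n&=\textstyle\sum_j\bar W_{nj}\mu_j,\qquad \hat z_n=\text{the fixed point of }\hat\mu_n,\\
> y_n^+&=y_n+\hat\mu_n-\mu_n,\\
> z_n^+&=H_n(\hat z_n)+y_n^+(\hat z_n).
> \end{aligned}
> $$

All message slopes have Frobenius norm below $1/2$, so $\hat z_n$ is well defined. A smooth cutoff extends the update to arbitrary received messages without changing the iteration. Both algorithms have the form (2) with $P=I/2$.

## III. Convergence Analysis and Lower Bounds

### A. Auxiliary systems

A *weighted system* consists of maps $h_1,\dots,h_T$, a positive probability vector $\pi$, and a stochastic matrix $Q$ with $\pi_aQ_{ab}=\pi_bQ_{ba}$. It evolves by (2), with $Q$ in place of $W$. Index $a$ represents a group of identical agents that forms a fraction $\pi_a$ of a network. The mean map is $h_\pi=\sum_a\pi_ah_a$.

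The sum $\sum_a\pi_ay_a$ is conserved, and we require it to vanish at a fixed point. If $M$ is the Jacobian on the whole state space at a fixed point, then

$$\chi(\zeta)=\frac{\det(\zeta I-M)}{(\zeta-1)^r}$$

is the characteristic polynomial of the restriction of $M$ to $\sum_a\pi_ay_a=0$. Call the fixed point *regular* if $\chi(1)\neq0$. By the implicit function theorem, applied after eliminating $y_T$, a regular fixed point continues continuously to a regular fixed point for all nearby pairs $(\pi,Q)$.

A *population* is a weighted system with $Q=\mathbf 1\pi^T$, so that all groups receive the same $\nu$. The complete graph is the population with uniform $\pi$. At a fixed point, write the linearization of group $a$ as

$$\delta s_a^+=A_a\,\delta s_a+A_a'\,\delta\nu,\qquad \delta\mu_a=C_a\,\delta s_a+C_a'\,\delta\nu .$$

By causality each $C_a'$ is strictly lower triangular, so $\det(I-\sum_a\pi_aC_a')=1$. Taking a Schur complement gives

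$$
(\zeta-1)^r\chi(\zeta)=\det\begin{bmatrix}\zeta I-\operatorname{diag}(A_a)&-\operatorname{col}(A_a')\\ -\operatorname{row}(\pi_aC_a)&I_m-\sum_a\pi_aC_a'\end{bmatrix}. \tag{3}
$$

Suppose each group $a$ of a population is split into $n_a$ parts, with the same map, state, and total weight. Then

$$\chi(\zeta)\ \text{ is multiplied by }\ \prod_a\det(\zeta I-A_a)^{n_a-1}. \tag{4}$$

Indeed, perturbations with zero weighted sum over the parts of each group give $\delta\nu=0$. They therefore evolve by the matrices $A_a$, and they form an invariant complement to the perturbations that are constant on each group.

### B. Connection between weighted systems and networks

**Lemma 1.** *Let the protocol be preserving, and let $s$ be a fixed point of a weighted system in which all entries of $Q$ are positive. Assume either that $\pi$ and $Q$ are rational, or that the maps are affine and $s$ is regular. Then all estimates equal one fixed point $x$ of $h_\pi$. If $x$ is an attractor of $h_\pi$, the roots of $\chi$ lie in the closed disc.*

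*Proof.* In the rational case, choose $\Delta$ so that all $\Delta Q_{ab}$ are integers at least $3$. Choose $N$ so that all $N_a=N\pi_a$ are even integers greater than $\Delta$. Give the map $h_a$ to a group of $N_a$ agents.

Inside group $a$, place a connected circulant graph of degree $\Delta Q_{aa}-1$. Between groups $a$ and $b$, place a bipartite graph with degrees $\Delta Q_{ab}$ and $\Delta Q_{ba}$ on the two sides. To construct it, join each successive vertex of group $a$ to the next $\Delta Q_{ab}$ vertices of group $b$ in cyclic order. The degrees are right because $N_aQ_{ab}=N_bQ_{ba}$.

The resulting graph is connected and $(\Delta-1)$-regular, so all its nonzero Metropolis weights equal $1/\Delta$. States that are constant on groups form an invariant subspace, on which $F$ is the weighted system. Hence $s$ gives a fixed point of $F$, and the roots of $\chi$ are eigenvalues of $\mathbf J_F$ there. Conditions a) and b) give the claims.

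For the other case, pairs $(\pi,Q)$ are parametrized by the symmetric matrices $(\pi_aQ_{ab})$ with positive entries summing to one. Rational pairs are therefore dense. Continue $s$ to nearby rational pairs and pass to the limit, noting that (1) is an open condition on the slope of $h_\pi$. ∎

### C. Main Theorems

**Theorem 1.** *The least width of a preserving protocol is $2d$, both on $\mathcal G$ and on $\mathcal M$. Algorithm 1 attains it. Over each fixed point $x^\star$ of $H$ with $I-\mathbf J_H(x^\star)$ invertible, that algorithm has exactly one fixed point, which is an attractor.*

**Theorem 2.** *The least width of a faithful protocol is*

$$\frac{d(d+3)}2\ \text{ on }\mathcal G,\qquad \frac{d(d+3)}2+\Big\lfloor\frac d2\Big\rfloor\ \text{ on }\mathcal M .$$

*Algorithm 2 is faithful on $\mathcal G$ with $\mathcal L=\mathrm{Sym}$, and on $\mathcal M$ with $\mathcal L=\mathbb R^{d\times d}$. In both cases it has exactly one fixed point over each fixed point $x^\star$ of $H$. The spectrum of $\mathbf J_F$ there contains that of $\mathbf J_H(x^\star)$, and depends only on $W$ and $\mathbf J_H(x^\star)$.*

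Call a protocol *derivative-free* if $g_h$ and $\Phi_h$ are computed by a fixed finite sequence of operations, each being an evaluation of $h$ or of a $C^1$ function that does not depend on $h$. The algorithm of [1] is an example.

**Theorem 3.** *No derivative-free protocol is preserving, even on $\mathcal G$.*

By Ostrowski's theorem (see the appendix), convergence to the attractors in Theorems 1 and 2 is locally linear.

*Remark 1.* On $\mathcal G$, the lower bounds in Theorems 1 and 2 use only quadratic costs $f_n$, whose Hessians can be taken arbitrarily small. A known smoothness constant therefore does not help. The proof also exhibits the failure. Every preserving protocol of width less than $d(d+3)/2$ has, on some complete graph, an attractor over a critical point at which the average cost has a direction of negative curvature.

### D. Proof of Theorem 1

Lemma 2 gives the upper bound. Lemmas 3 and 4 prepare the lower bound. We will use the elementary inequalities

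$$\operatorname{Re}\frac1\zeta<1,\qquad \operatorname{Re}\frac1{1-\zeta}\le\frac12\qquad(|\zeta|\ge1,\ \zeta\ne1). \tag{5}$$

**Lemma 2.** *Algorithm 1 is preserving and has the property stated in Theorem 1.*

*Proof.* At a fixed point, $y^+=y$ forces all $u_n$ to equal one pair $(x,v)$. The last update then gives $y_n=-G_n(x,v)$. The constraint $\sum_ny_n=0$ becomes

$$H(x)=x,\qquad (\mathbf J_H(x)-I)^Tv=0.$$

Conversely, these equations give a fixed point. This proves a). If $I-\mathbf J_H(x)$ is invertible, the fixed point over $x$ is unique and has $v=0$.

At that point $\mathbf J_{G_n}=\Omega_n(x)$ and $G_n+y_n=0$. With $e=\delta u$, $\xi=\delta y$, and $\Omega=\operatorname{diag}(\Omega_n(x))$, the linearization is

$$\xi^+=\xi-(I-\bar W)e,\qquad (I-\Omega)e^+=\bar We+\xi^+,\qquad \sum_n\xi_n=0.$$

Suppose $(e,\xi)$ is an eigenvector with eigenvalue $\zeta$, where $|\zeta|\ge1$.

If $\zeta=1$, all $e_n$ equal one vector $e_0$, and $\xi_n=-\Omega_ne_0$. Since $\sum_n\Omega_n$ is invertible, $e$ and $\xi$ vanish, a contradiction.

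Otherwise $\xi=(I-\bar W)e/(1-\zeta)$, so $e\ne0$, and $(I-\Omega)e=\zeta^{-1}\bar We+\xi$. Normalize $\|e\|=1$ and put $\omega=e^*\bar We\in(0,1]$. Multiplying by $e^*$ and taking real parts gives

$$1=\omega\operatorname{Re}\frac1\zeta+(1-\omega)\operatorname{Re}\frac1{1-\zeta},$$

which contradicts (5). ∎

The next lemma produces a space $K$ of changes in the average Jacobian that leave the equilibrium states unchanged.

**Lemma 3.** *Let a protocol of width $m$ be preserving on a class containing $\mathrm{Aff}(\mathcal L)$. Let $J_0\in\mathcal L$ with $\rho(J_0)<1$, and let $\gamma>0$. There is a subspace $K\subseteq\mathcal L$ of codimension at most $m-d$ with the following property.*

*To the matrices $E\in K$ with $\|E\|\le\gamma$ one can assign monic real polynomials $\chi_E$ of a common degree. Their coefficients are polynomials in $E$ of degree at most $m$, and $\chi_0(1)\neq0$. For every such $E$:*

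*i) the roots of $\chi_E$ lie in the closed disc;*

*ii) if $1$ is an eigenvalue of $J_0+E$, then $\chi_E(1)=0$;*

*iii) if the protocol is faithful, then $\rho(J_0+E)\le1$.*

*Proof.* Identify matrices with linear maps. Let $h_1,\dots,h_T$ be the vertices of a full-dimensional simplex in $\mathrm{Aff}(\mathcal L)$ with barycentre $J_0$. Take it large enough that its interior contains $J_0+E$ whenever $E\in\mathcal L$ and $\|E\|\le\gamma$. Then $\pi\mapsto h_\pi$ is an affine bijection from $\{\sum_a\pi_a=1\}$ onto $\mathrm{Aff}(\mathcal L)$. It takes the uniform vector $\pi^0$ to $J_0$.

Place these maps on the complete graph with $T$ agents. By b), there is a fixed point $s$ over $0$. Let $\mu_a$ and $\nu$ be its messages. Duplicating every agent gives a fixed point on the complete graph with $2T$ agents, which is an attractor by b). By (4), the characteristic polynomial at $s$ has its roots in the open disc, and

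$$\rho(A_a)<1\quad\text{for all }a. \tag{6}$$

Now define

$$\Lambda=\Big\{\pi:\ \sum_a\pi_a=1,\quad \sum_a\pi_a(\mu_a-\nu)=0,\quad \sum_a\pi_ay_a=0\Big\}.$$

This affine space contains $\pi^0$. Since $y^+=y$, each $\mu_a-\nu$ lies in $\ker P$, which has dimension $m-r$. The last two conditions therefore impose at most $(m-r)+r=m$ scalar equations. For every positive $\pi\in\Lambda$, the same state $s$ is a fixed point of the population $\pi$, with the same messages.

For $\pi\in\Lambda$ near $\pi^0$ this fixed point is regular, so Lemma 1 gives $h_\pi(0)=0$. Being affine in $\pi$, the identity holds on all of $\Lambda$. Hence

$$\{h_\pi:\pi\in\Lambda\}=J_0+K$$

for a subspace $K\subseteq\mathcal L$ with $\dim K\ge d+\dim\mathcal L-m$.

Let $\chi_E$ be the characteristic polynomial at $s$ of the population with $h_\pi=J_0+E$. The matrices $A_a,A_a',C_a,C_a'$ do not depend on $E$. In (3), $\pi$ enters only the last $m$ rows, and it does so affinely. Division by $(\zeta-1)^r$ acts linearly on coefficients, so the degree bound follows.

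*Proof of i).* We attach the population $\pi$ weakly to a much larger copy of $\pi^0$. Choose $\tau\in(0,1)$ so small that $\rho(J_0+\tau E)<1$ and $\chi_{\tau E}(1)\ne0$. List the maps $h_a$ twice, and put

$$
\pi'=\big((1-\tau)\pi^0,\ \tau\pi\big),\qquad
Q_\epsilon=(1-\epsilon)\begin{bmatrix}\mathbf 1(\pi^0)^T&0\\0&\mathbf 1\pi^T\end{bmatrix}+\epsilon\,\mathbf 1(\pi')^T .
$$

For each $\epsilon\in[0,1]$ this is a weighted system with mean map $J_0+\tau E$. The state $(s,s)$ is a fixed point, at which every group receives $\nu$. By causality, its characteristic polynomial $\chi^{(\epsilon)}$ depends polynomially on $\epsilon$. At the endpoints,

$$\chi^{(0)}=(\zeta-1)^r\chi_0\,\chi_E,\qquad \chi^{(1)}=\chi_{\tau E}\prod_a\det(\zeta I-A_a),$$

where the second identity comes from (4).

By (6), $\chi^{(1)}(1)\neq0$. So $(s,s)$ is regular for all but finitely many $\epsilon\in(0,1]$. For those $\epsilon$, Lemma 1 puts the roots of $\chi^{(\epsilon)}$ in the closed disc. Letting $\epsilon\to0$ proves i).

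*Proof of ii).* If $\chi_E(1)\ne0$, then $s$ continues to a regular fixed point of every population near $\pi$. By Lemma 1, the map $x\mapsto(J_0+E)x+b$ then has a fixed point for every small $b\in\mathbb R^d$. Thus $I-J_0-E$ is surjective.

*Proof of iii).* For $t\in[0,1]$, form $\prod_{i,j}(1-\zeta_i\zeta_j)$ over the roots of $\chi_{tE}$. By symmetry in the roots, this is a polynomial in $t$. It is nonzero at $t=0$. It vanishes whenever a root lies on the unit circle, because $\chi_{tE}$ is real. By i), the roots of $\chi_{tE}$ therefore lie in the open disc for all but finitely many $t$.

Fix such a $t$. Continue $s$ from the population with mean $J_0+tE$ to a nearby rational population $\tilde\pi$. By continuity, the roots stay in the open disc and (6) still holds. Splitting the groups into agents of equal weight gives a fixed point on a complete graph, which is an attractor by (4). By c), the slope of $h_{\tilde\pi}$ has spectral radius less than $1$. Letting $h_{\tilde\pi}\to J_0+tE$, and then $t\to1$, proves iii). ∎

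**Lemma 4.** *There is a constant $\kappa=\kappa(d)$ such that every subspace $K\subseteq\mathrm{Sym}$ of codimension at most $d-1$ contains an invertible matrix $E$ with $d$ distinct eigenvalues and $\|E\|\,\|E^{-1}\|<\kappa$.*

*Proof.* The case $d=1$ is trivial. Let $d\ge2$, and shrink $K$ so that its codimension is exactly $d-1$.

We first find an invertible element. Let $Z_1,\dots,Z_{d-1}$ be a basis of $K^\perp$ in $\mathrm{Sym}$, and put $q(v)=(v^TZ_jv)_j$. The vectors $q(v)$ span $\mathbb R^{d-1}$, since the $Z_j$ are independent. Hence generic vectors $v_1,\dots,v_d$ form a basis of $\mathbb R^d$, and any $d-1$ of the $q(v_i)$ are independent. A nontrivial relation $\sum_ic_iq(v_i)=0$ then has no zero coefficient. So $\sum_ic_iv_iv_i^T$ is an invertible element of $K$.

Next, take $E\in K$ with the largest possible number of distinct eigenvalues. Suppose that an eigenvalue $\lambda$ has multiplicity $p\ge2$. In a suitable orthonormal basis, $E=\operatorname{diag}(\lambda I_p,E_2)$.

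For $X\in K$ and small $t$, maximality prevents $\lambda$ from splitting in $E+tX$. Let $\lambda_t$ be the continued eigenvalue and $\Theta_t$ its eigenprojection. Both are differentiable by Theorem 5. Differentiating $\Theta_t^2=\Theta_t$ and $(E+tX)\Theta_t=\lambda_t\Theta_t$ gives, in block form,

$$
X_{11}=\dot\lambda_0I_p,\qquad
\dot\Theta_0=\begin{bmatrix}0&U^T\\U&0\end{bmatrix},\qquad U=(\lambda I-E_2)^{-1}X_{21}.
$$

By the first identity, $K^\perp$ contains every traceless symmetric matrix supported on the eigenspace. These matrices form a space of dimension $p(p+1)/2-1$.

The same conclusion holds at $E+tX$, which also has the maximal number of distinct eigenvalues. Fix an invertible traceless symmetric $p\times p$ matrix $Z_0$, and let $Z=\operatorname{diag}(Z_0,0)$. Then

$$\Theta_tZ\Theta_t-\tfrac1p\operatorname{tr}(\Theta_tZ)\,\Theta_t\in K^\perp .$$

Differentiating at $0$ shows that $K^\perp$ contains the symmetric block-off-diagonal matrix with lower block $(\lambda I-E_2)^{-1}X_{21}Z_0$.

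Let $k=\dim\{X_{21}:X\in K\}$. We have just found a $k$-dimensional space of block-off-diagonal elements of $K^\perp$. The space of all such elements has dimension $p(d-p)-k$, which is consequently at least $p(d-p)/2$. Therefore

$$\dim K^\perp\ge\frac{p(p+1)}2-1+\frac{p(d-p)}2=\frac{p(d+1)}2-1\ge d,$$

a contradiction.

The determinant and the discriminant are thus nonzero polynomials on $K$, so some element of $K$ is invertible with distinct eigenvalues. Its projections onto nearby subspaces keep these properties and have nearly the same condition number. Compactness of the Grassmannian gives $\kappa$. ∎

We can now finish the proof of Theorem 1. Suppose that a protocol of width $m<2d$ is preserving on $\mathcal G$. Fix $\delta\in(0,1)$ and apply Lemma 3 with

$$\mathcal L=\mathrm{Sym},\qquad J_0=(1-\delta)I,\qquad\gamma=\kappa\delta .$$

The space $K$ has codimension at most $d-1$. Let $E\in K$ be given by Lemma 4, with eigenvalues $\lambda_1,\dots,\lambda_d$.

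The function $D(t)=\chi_{tE}(1)$ is a nonzero polynomial of degree at most $m$. By i), $D\ge0$ on the interval $\|tE\|\le\gamma$, since a monic real polynomial that is negative at $1$ has a root greater than $1$. By ii), $D$ vanishes at the $d$ distinct points $t=\delta/\lambda_i$, all interior to that interval. Each of these zeros is at least double. Hence $m\ge2d$, a contradiction. A protocol preserving on $\mathcal M$ is preserving on $\mathcal G$, so the bound holds for both classes. ∎

### E. Proof of Theorem 2

Lemma 5 proves the lower bounds. Lemma 6 analyses Algorithm 2, which settles the case of $\mathcal G$. Lemma 7 reduces the width on $\mathcal M$ to the stated value.

**Lemma 5.** *A faithful protocol has at least the width stated in Theorem 2.*

*Proof.* On $\mathcal G$, apply Lemma 3 with $\mathcal L=\mathrm{Sym}$, $J_0=(1-\delta)I$, and $\gamma=2\delta$, where $0<\delta<1$. If $K\neq0$, then $K$ contains a matrix $E$ of norm $2\delta$ with eigenvalue $2\delta$. So $J_0+E$ has eigenvalue $1+\delta$, contradicting iii). Thus $K=0$ and $m-d\ge d(d+1)/2$.

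On $\mathcal M$, let $J_0$ be skew-symmetric with distinct eigenvalues and $\rho(J_0)<1$. Its odd powers span a space $\mathcal O$ of skew-symmetric matrices, of dimension $\lfloor d/2\rfloor$. Put $\mathcal L=\mathrm{Sym}\oplus\mathcal O$.

Suppose that $E\in\mathcal L$ and $\rho(J_0+tE)\le1$ for all real $t$. Each polynomial $\operatorname{tr}\big((J_0+tE)^j\big)$ is then bounded, hence constant. The linear coefficients give $\operatorname{tr}(J_0^{j-1}E)=0$ for all $j\geq1$. So $E\perp\mathcal O$, and $E$ is symmetric. The quadratic coefficient for $j=2$ gives $\operatorname{tr}E^2=0$, so $E=0$.

By compactness, there is $\gamma$ such that every $E\in\mathcal L$ of norm one satisfies $\rho(J_0+tE)>1$ for some $|t|\le\gamma$. With this $\gamma$, Lemma 3 iii) forces $K=0$. Hence $m\ge d+\dim\mathcal L$. ∎

**Lemma 6.** *Algorithm 2 has the properties stated in Theorem 2.*

*Proof.* We begin with arbitrary $\mathcal L$ and $\eta\in(0,1/2]$.

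At a fixed point, $y^+=y$ forces all $\mu_n$ to be equal. Their fixed points $z_n$ then have a common value $x$. Since $\theta$ is injective, the matrices $\Pi\mathbf J_{H_n}(x)+Y_n$ also coincide. Write $J_n=\mathbf J_{H_n}(x)$ and $J=\mathbf J_H(x)$. Using $\sum_ny_n=0$ and the last update, we obtain

$$Y_n=\Pi(J-J_n),\qquad y_n(x)=x-H_n(x),\qquad H(x)=x .$$

Conversely, these formulas define a fixed point over each fixed point of $H$. This proves a) and uniqueness.

To linearize, use the coordinates $e_n=\delta z_n$, $\xi_n=\delta y_n(x)$, and $\delta Y_n$. Put

$$S=\theta(\Pi J),\qquad B_n=J_n+\Pi(J-J_n),\qquad B=\operatorname{diag}(B_n).$$

If $S_n$ is the slope of $\mu_n$, then $\mu_n(x)-x=(I-S_n)(z_n-x)$. Hence $\delta\mu_n(x)=(I-S)e_n$. The same identity for $\hat\mu_n$ gives $\delta\hat z=\bar We$. Therefore

$$\xi^+=\xi-\big((I-\bar W)\otimes(I-S)\big)e,\qquad e^+=B\bar We+\xi^+,\qquad\sum_n\xi_n=0. \tag{7}$$

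The variable $\delta Y$ does not occur in (7), so $\mathbf J_F$ is block triangular. Its remaining diagonal block is $I-(I-\bar W)\otimes\mathbf J_\theta(\Pi J)$, restricted to $\sum_n\delta Y_n=0$. The eigenvalues of $\mathbf J_\theta(\Pi J)$ are among the numbers $\eta(1+\|\Pi J\|_F^2)^{-k/2}$ with $k=1,3$. That block therefore has its eigenvalues in $(0,1)$, and (7) alone decides whether the fixed point is an attractor.

In the two cases of Theorem 2, all $J_n$ lie in $\mathcal L$. Then $B_n=J$ and $S=cJ$, with $0<c\le1/2$. Diagonalize $\bar W$ and triangularize $J$. In the mode where $\bar W$ has eigenvalue $1$, we have $\xi=0$, and (7) reads $e^+=Je$. Each other eigenvalue $\omega$ of $\bar W$, paired with an eigenvalue $\lambda$ of $J$, contributes the roots of

$$\omega(\zeta-1)(\zeta-\lambda)+(1-\omega)\,\zeta(\zeta-c\lambda).$$

This proves the claims about the spectrum, and hence c).

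If $|\lambda|<1\le|\zeta|$, dividing this polynomial by $\zeta(\zeta-\lambda)$ gives

$$\omega\Big(1-\frac1\zeta\Big)+(1-\omega)\Big(c+\frac{1-c}{1-\lambda/\zeta}\Big),$$

which has positive real part. So all roots lie in the open disc when $\rho(J)<1$, which proves b). ∎

**Lemma 7.** *There is a faithful protocol on $\mathcal M$ of width $d(d+3)/2+\lfloor d/2\rfloor$.*

*Proof.* Let $\mathcal L$ consist of the block lower triangular matrices with $2\times2$ diagonal blocks, and a final $1\times1$ block if $d$ is odd. Then $d+\dim\mathcal L$ is the stated width.

A *chart* is a pair $(V,\eta)$, where $V$ is an invertible rational matrix and $\eta\in(0,1/8)$ is rational. Running Algorithm 2 in that chart means applying it, with this $\eta$, to the maps $V\circ H_n\circ V^{-1}$. Call one of its fixed points *accepted* if, in these coordinates,

$$\|B_n\|^2<1-8\eta\quad\text{for all }n. \tag{8}$$

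Each agent can test its own inequality, since $B_n=J_n+Y_n$.

*Step 1: an accepted fixed point is an attractor and lies over an attractor.* The mean of the $B_n$ is $J$, so $\|J\|<1$.

Suppose that (7) has an eigenvector $(e,\xi)$ with eigenvalue $\zeta$, where $|\zeta|\ge1$. If $\zeta=1$, all $e_n$ equal some $e_0$, and $\xi_n=(I-B_n)e_0$. Summing gives $e_0=0$, a contradiction.

Otherwise we eliminate $\xi$ as in Lemma 2, normalize $\|e\|=1$, and put $\omega=e^*\bar We$. This gives

$$1-\tau=\frac{(1-\omega)(1-\sigma)}{1-\zeta},$$

where $\tau=\zeta^{-1}e^*B\bar We$ and $(1-\omega)\sigma=e^*((I-\bar W)\otimes S)e$, with $\sigma=0$ if $\omega=1$. Since $\bar W^2\preceq\bar W$, we have $|\tau|\le\|B\|\sqrt\omega$. Factoring out $(I-\bar W)^{1/2}$ shows that $|\sigma|\le\|S\|\le\eta$. By (5),

$$\frac{1-\omega}2\ge\operatorname{Re}\frac{1-\tau}{1-\sigma}\ge1-\|B\|\sqrt\omega-4\eta .$$

Thus $8\eta\ge1+\omega-2\|B\|\sqrt\omega\ge1-\|B\|^2$, contradicting (8).

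*Step 2: every attractor of $H$ has an accepted fixed point over it in some chart.* As $\rho(J)<1$, there is an inner product in which $\|J\|<1$. Every real operator in dimension at least two has an invariant plane. So there is an orthonormal basis in which $J$ is block upper triangular with the prescribed block sizes. In this basis $\Pi J$ is the block diagonal of $J$, and $\|\Pi J\|<1$.

Rescale the coordinates so that block $(i,j)$ of every matrix is multiplied by $t^{j-i}$. This leaves $\Pi J$ unchanged. The matrices $J_n-\Pi J_n$ are strictly block upper triangular, so

$$B_n=\Pi J+(J_n-\Pi J_n)\to\Pi J\qquad(t\to0).$$

Thus all $\|B_n\|<1$ for some $V$, and by continuity for a rational $V$. A small rational $\eta$ then satisfies (8).

*Step 3: the charts can be merged without increasing the width.* Enumerate them by $i\in\mathbb Z$. Choose smooth $[0,1]$-valued functions $\phi$ and $\psi_i$ as follows. The function $\phi$ on $\mathbb R$ equals $1$ near the integers and $0$ near $\mathbb Z+\frac12$. The function $\psi_i$ on matrices is positive exactly on the open set $\|B\|^2<1-8\eta_i$.

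Give agent $n$ two more real state variables, $\iota_n$ and $w_n$. It runs Algorithm 2 in the chart $i$ nearest to $\iota_n$, storing its estimate in the original coordinates. It adds $iI$ to the slope it sends, and subtracts $iI$ from the slope it receives when computing $z_n^+$. It multiplies its outgoing message and $z_n^+$ by $\phi(\iota_n)$. It updates $y_n$ by (2) with $P=I/2$, and sets

$$\iota_n^+=\iota_n-\frac{\sin2\pi\iota_n}{2\pi},\qquad w_n^+=(1-p_n)w_n+1,\qquad p_n=\phi(\iota_n)\psi_i(B_n).$$

Here $B_n$ is the current local Jacobian, in the chart, plus $Y_n$. The factor $\phi$ makes all these rules $C^1$.

At a fixed point, $p_nw_n=1$, so $p_n>0$. Also $2\iota_n\in\mathbb Z$, and hence $\iota_n\in\mathbb Z$. All messages are equal, and their slopes before the shift have norm below $1/8$. All agents therefore use the same chart. Thus the fixed points of the merged protocol are exactly the accepted fixed points of the charts, with $w_n=1/p_n$.

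Near such a point, $\iota_n$ and $w_n$ do not affect the other variables. They add only the eigenvalues $0$ and $1-p_n\in[0,1)$. Steps 1 and 2 now give a), b), and c). ∎

This completes the proof of Theorem 2.

*Remark 2.* Lemma 7 serves to show that the lower bound is exact. Its protocol has infinitely many fixed points over each attractor, and it does not search for a suitable chart. Algorithm 2 with $\mathcal L=\mathbb R^{d\times d}$ has neither drawback. Its width $d^2+d$ is optimal for $d\le2$ and within a factor of two for every $d$.

### F. Proof of Theorem 3

Suppose that a derivative-free protocol is preserving on $\mathcal G$. A single agent holding $h_0=0$ then has an attractor $s$ over $0$, with some message $\nu$. Let $X$ be the finite set of points at which $h_0$ is evaluated in computing $g_{h_0}(s,\nu)$ and $\Phi_{h_0}(s,\nu)$.

Choose a smooth function $\varphi$ that equals $\|x\|^2/2$ near $0$ and vanishes near every nonzero point of $X$. Put $h_t=t\nabla\varphi\in\mathcal G$. Every $h_t$ vanishes on $X$. So $s$ is also a fixed point for a single agent holding $h_t$, with the same message. By the chain rule and causality, its characteristic polynomial $\chi_t$ depends polynomially on $t$.

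We have $\chi_0(1)\ne0$. We also have $\chi_1(1)=0$. Otherwise the implicit function theorem would give, for every small $b$, a fixed point for the map $h_1+b$ with estimate near $0$. Near $0$ that map is $x\mapsto x+b$, so this contradicts a) when $b\neq0$.

Thus $\chi_t(1)$ is a nonconstant polynomial in $t$, and is unbounded. Fix $t$ for which $\chi_t$ has a root outside the closed disc.

Form the weighted system with maps $h_0,h_t$ and

$$\pi=(1-\tau,\tau),\qquad Q=(1-\epsilon)I+\epsilon\,\mathbf 1\pi^T,$$

where $\tau,\epsilon\in(0,1)$ are rational and $|\tau t|<1$. The state $(s,s)$ is a fixed point over the attractor $0$ of $h_{\tau t}$. As $\epsilon\to0$, its characteristic polynomial tends to $(\zeta-1)^r\chi_0\chi_t$. For small $\epsilon$ it has a root outside the closed disc, contradicting Lemma 1. ∎

## IV. Intuition for the Widths

Consider a small community joined weakly to a large network. The large network determines whether $x^\star$ is an attractor of $H$, but the community evolves almost as if it were alone. If their equilibrium messages agree, a preserving protocol must keep the community stable even when the community's own average map is unstable.

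One response is to stabilize every nondegenerate fixed point. The obstacle is that $\det(I-J)$ changes sign when a real eigenvalue of $J$ crosses $1$, whereas $\chi(1)$ must stay nonnegative. Algorithm 1 avoids this by squaring, since

$$\det\Big(\frac1N\sum_n\Omega_n\Big)=\det(I-J)^2 .$$

This polynomial has degree $2d$, and by (3) each exchanged number supplies at most one degree.

The other response is to make the equilibrium reveal every change in $J$ that could affect stability. For symmetric matrices, every direction of change can do so. For general matrices, the part above the diagonal blocks of a real Schur form can stay hidden. The remaining entries form a triangle, with one extra entry for each pair of complex eigenvalues. This accounts for the term $\lfloor d/2\rfloor$.

## V. Conclusion and Future Work

The step size of the distributed Banach-Picard iteration can be removed, provided agents can differentiate their maps. Keeping all attractors costs exactly one additional vector per iteration. Keeping only those attractors costs a quadratic number of scalars, which we determined exactly for gradient maps and for general maps.

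Two questions remain open. The first is the least width of a faithful protocol on $\mathcal M$, for $d\ge3$, if its fixed points must be in bijection with those of $H$. Our results place it between $d(d+3)/2+\lfloor d/2\rfloor$ and $d^2+d$. The second is whether the lower bounds persist on graphs of bounded degree, when agents can read each neighbour's message separately.

## Appendix: Auxiliary Results

**Theorem 4** (Ostrowski; see [15, Sec. 10.1]). *Let $F$ be $C^1$ near a fixed point $s^\star$, with $\rho(\mathbf J_F(s^\star))<1$. There are a norm and a number $q<1$ such that $\|F(s)-s^\star\|\le q\|s-s^\star\|$ for all $s$ near $s^\star$.*

**Theorem 5** (see [16, Ch. II, §1]). *Let $E$ and $X$ be real symmetric matrices, and let $\lambda$ be an eigenvalue of $E$ of multiplicity $p$. For small real $t$, the matrix $E+tX$ has exactly $p$ eigenvalues near $\lambda$, counted with multiplicity. Their mean, and the orthogonal projection onto the sum of their eigenspaces, are analytic in $t$.*
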